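# Borel and Non-Borel Solution Sets of Vector Variational Inequalities with Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex vector optimization problem in $\mathbb R^n$ with $p$ objectives, the subgradients in the Stampacchia vector variational inequality can be chosen before or after the test point. In the second case the solution set is always $F_{\sigma\delta}$. We prove that in the first case it is $F_\sigma$ for $p\le2$, Borel of rank at most $6n+4$ for $p=3$, and analytic in general. The rank can grow linearly with $n$ for $p=3$, and the set can be non-Borel for every $p\ge4$. Up to homeomorphism, the difference of the two solution sets can be any $F_{\sigma\delta}$ subset of a Euclidean space for $p=2$, any Borel subset of $\mathbb R$ of finite rank for $p=3$, and any coanalytic subset of $\mathbb R^{p-2}$ for $p\ge4$. For $p\ge3$ the examples have polyhedral objectives and compact feasible sets. In the first inequality, the subgradients can always be chosen as Borel functions of the solution if and only if $p\le3$.

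**Mathematics Subject Classification (2020).** 90C29, 49J40, 90C25, 03E15

**Key words:** Analytic sets, Borel rank, Measurable selections, Nondifferentiable convex vector optimization, Vector variational inequalities

## 1. Introduction and preliminary results

Let $g:\mathbb R^n\to\mathbb R$ be convex and let $D\subset\mathbb R^n$ be nonempty, closed and convex. The minimality of $g$ on $D$ at $\bar x\in D$ can be expressed in either of the forms

$$\exists\xi\in\partial g(\bar x)\ \ \forall x\in D:\ \langle\xi,x-\bar x\rangle\ge0,\qquad\quad \forall x\in D\ \ \exists\xi\in\partial g(\bar x):\ \langle\xi,x-\bar x\rangle\ge0 .$$

Both define the same closed convex set. Our subject is the effect of this exchange of quantifiers for the problem

$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in D,$$

where every $f_i:\mathbb R^n\to\mathbb R$ is convex and $D$ is as above.

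DEFINITION 1.1. A point $\bar x\in D$ is *efficient* if $f(D)-f(\bar x)$ misses $-\mathbb R^p_+\setminus\{0\}$, and *weakly efficient* if it misses $-\operatorname{int}\mathbb R^p_+$. It is *properly efficient* if for some $M>0$,
$$f_i(\bar x)-f_i(x)\le M\max_j\,(f_j(x)-f_j(\bar x))^+\quad\text{for all } i\text{ and all }x\in D .$$
The corresponding sets are $Eff(\mathrm{VP})$, $WEff(\mathrm{VP})$ and $PrEff(\mathrm{VP})$.

Write $\partial f(x)=\prod_i\partial f_i(x)$ and $\xi v=(\langle\xi_1,v\rangle,\dots,\langle\xi_p,v\rangle)$. Following Giannessi's treatment of differentiable problems [1], Lee and Lee [2] studied three Stampacchia inequalities for $\bar x\in D$:

$$
\begin{aligned}
&(\mathrm{VVI})_1 &&\forall\xi\in\partial f(\bar x)\ \ \forall x\in D: &&\xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\},\\
&(\mathrm{VVI})_2 &&\exists\xi\in\partial f(\bar x)\ \ \forall x\in D: &&\xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\},\\
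&(\mathrm{VVI})_3 &&\forall x\in D\ \ \exists\xi\in\partial f(\bar x): &&\xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}.
\end{aligned}
$$

They proved that

$$PrEff(\mathrm{VP})\subset sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3\subset Eff(\mathrm{VP}).\tag{1.1}$$

We call a $\xi$ as in $(\mathrm{VVI})_2$ a *certificate* at $\bar x$, and we put

$$gap(\mathrm{VP})=sol(\mathrm{VVI})_3\setminus sol(\mathrm{VVI})_2 .$$

By [2], the weak versions of these inequalities have no gap, and the gap is empty when both $f$ and $D$ are polyhedral. In Example 2.2 of [2] it is a single point.

Structural results on solution sets mostly concern connectedness [3–5] or, for polynomial data, semialgebraicity [6]. A related exchange of quantifiers, on a simplex of lotteries, is due to Carroll [7]. The closest precedents for our results come from convex geometry. Jayne and Rogers [8] found non-Borel sets of extreme and exposed points in infinite dimensions. Holický and Keleti [9] obtained arbitrarily high Borel ranks for such points of nonclosed convex sets in $\mathbb R^4$.

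In this paper we determine how complicated $sol(\mathrm{VVI})_2$ and the gap can be. The answer changes twice as the number of objectives grows.

| | $sol(\mathrm{VVI})_2$ is always | the gap is always | up to homeomorphism, the gap can be |
|---|---|---|---|
| $p=2$ | $F_\sigma$ | $F_{\sigma\delta}$ | any $F_{\sigma\delta}$ subset of any $\mathbb R^m$ |
| $p=3$ | Borel of finite rank | Borel of finite rank | any Borel subset of $\mathbb R$ of finite rank |
| $p\ge4$ | analytic | coanalytic | any coanalytic subset of $\mathbb R^{p-2}$ |

In particular, four fixed polyhedral functions on a suitable compact convex subset of $\mathbb R^8$ give a non-Borel solution set. This rules out any general description of $sol(\mathrm{VVI})_2$ by approximate multiplier rules, in the sense of Remark 3.1. We also show that $(\mathrm{VVI})_2$ can always be reduced to a single-valued inequality by a Borel selection of subgradients exactly when $p\le3$.

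Section 2 contains the upper bounds and Section 3 the constructions. Section 4 treats special classes of problems. We first collect the tools.

LEMMA 1.1. [2, 10] *A point is weakly efficient if and only if it minimizes $\sum_i\lambda_if_i$ on $D$ for some $\lambda\in\mathbb R^p_+\setminus\{0\}$. It is properly efficient if and only if this holds for some $\lambda\in\operatorname{int}\mathbb R^p_+$. A point $\bar x\in D$ solves $(\mathrm{VVI})_3$ if and only if the directional derivatives satisfy $f'(\bar x;x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$ for all $x\in D$.*

DEFINITION 1.2. In a Polish space, $\Sigma^0_1$ is the class of open sets, $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ consists of the countable unions of $\Pi^0_k$ sets. Thus $\Sigma^0_2=F_\sigma$ and $\Pi^0_3=F_{\sigma\delta}$. A set has *rank at most $k$* if it lies in $\Sigma^0_k\cup\Pi^0_k$. Continuous images of Borel sets are *analytic*, and their complements are *coanalytic*. A map is of *class $k$* if preimages of open sets are $\Sigma^0_{k+1}$.

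A composition of $k$ maps of class 1 is of class $k$. A map into a countable product is of class 1 if its coordinates are. We write $\mathcal K(\mathbb R^d)$ for the space of compact subsets of $\mathbb R^d$ with the Hausdorff topology, in which $\emptyset$ is isolated.

LEMMA 1.2. [11] *Let $X$ and $Y$ be uncountable Polish spaces.*

1. *Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times Y$.*
2. *For each $k$, the space $X$ has a subset in $\Sigma^0_k\setminus\Pi^0_k$. It also has two disjoint coanalytic subsets that no Borel set separates.*
3. *Being coanalytic, and being $\Pi^0_k$ for a given $k\ge2$, are preserved by homeomorphisms between subsets of Polish spaces.*
4. *There are Borel maps $d_m:\mathcal K(\mathbb R^d)\setminus\{\emptyset\}\to\mathbb R^d$ such that $\{d_m(W):m\ge1\}$ is a dense subset of $W$ for every $W$.*

LEMMA 1.3. *A locally bounded multifunction with closed graph from a Polish space to $\mathbb R^d$ is of class 1 as a map into $\mathcal K(\mathbb R^d)$.*

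*Proof.* The topology of $\mathcal K(\mathbb R^d)$ is second countable and is generated by the sets $\{W:W\subset U\}$ and $\{W:W\cap U\ne\emptyset\}$ with $U$ open. The first has an open preimage. The second has an $F_\sigma$ preimage, since $U$ is $\sigma$-compact. □

Write $c\succ0$ if $c\neq0$ and the first nonzero coordinate of $c$ is positive, and $c\succeq0$ if $c\succ0$ or $c=0$. Let $\mathcal L$ be the finite set of $3\times3$ matrices with entries in $\{-1,0,1\}$ whose columns are all $\succ0$. The next proof starts from classical lexicographic separation [12]; see [13] for related descriptions of Pareto optima. What we need in addition is that finitely many matrices suffice in dimension three.

LEMMA 1.4. *Let $C\subset\mathbb R^3$ be a convex cone containing $0$. Then $C\cap(-\mathbb R^3_+)=\{0\}$ if and only if there are $L\in\mathcal L$ and $s\in\operatorname{int}\mathbb R^3_+$ such that $L\operatorname{diag}(s)c\succeq0$ for all $c\in C$.*

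*Proof.* Sufficiency holds because the columns of $L$ are $\succ0$.

For necessity, the convex set $G=C+(\mathbb R^3_+\setminus\{0\})$ misses $0$. By separation, choose successively orthonormal vectors $l_1,l_2,l_3$ such that $\langle l_j,\cdot\rangle\ge0$ on the points of $G$ orthogonal to all earlier $l_i$. The matrix with these rows maps $G$ to vectors $\succ0$. In particular, its columns are $\succ0$.

Let $k$ be the last row in which some column, say column $i$, has its first nonzero entry. Let $L'$ consist of the first $k$ rows. If $L'c\prec0$ for some $c\in C$, then $L'(c+\varepsilon e_i)\prec0$ for small $\varepsilon>0$, although $c+\varepsilon e_i\in G$. Hence $L'c\succeq0$ on $C$.

Adding a multiple of a row to a later row, or multiplying a row by a positive number, changes no lexicographic sign. Up to the order of the columns, such operations bring $L'$ to one of the forms

$$\begin{pmatrix}\alpha&\beta&\delta\end{pmatrix},\qquad\begin{pmatrix}\alpha&\beta&0\\0&\gamma&\delta\end{pmatrix},\qquad\begin{pmatrix}\alpha&\beta&0\\0&\gamma&0\\0&0&\delta\end{pmatrix}.$$

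Rescale by positive numbers the first two columns, then the second row if there is one, and then the third column. This makes every nonzero entry $\pm1$. The column factors determine $s$, and appending zero rows gives $L\in\mathcal L$. □

The last two lemmas are standard devices. For $R\subset Q\times E$, put $R_\lambda=\{y:(\lambda,y)\in R\}$.

LEMMA 1.5. *Let $Q$ be a compact metric space, $E$ a Euclidean space, $R\subset Q\times E$ a $\sigma$-compact set, and $\delta>0$. There is a compact set $R'$ with $Q\times\{0\}\subset R'\subset Q\times\{|y|\le\delta\}$ such that $\mathbb R_+R'_\lambda=\mathbb R_+R_\lambda\cup\{0\}$ for all $\lambda\in Q$.*

*Proof.* Write $R=\bigcup_{m\ge1}R^m$ with $R^m$ compact, and choose $\varepsilon_m>0$ such that $\varepsilon_m|y|\le\delta/m$ on $R^m$. Take the union of $Q\times\{0\}$ and the sets $\{(\lambda,\varepsilon_my):(\lambda,y)\in R^m\}$. □

LEMMA 1.6. *Let $Q$ be a compact metric space and let $C\subset Q$ be $\Sigma^0_k$. There are maps $g_1:Q\to[0,1]$ and $g_2,\dots,g_k:[0,1]\to[0,1]$ of class 1 such that $g_k\circ\dots\circ g_1=1_C$.*

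*Proof.* For a sequence of sets $\mathcal C=(C_m)_{m\ge1}$, put $\chi_{\mathcal C}=\sum_m2\cdot3^{-m}1_{C_m}$. Its values lie in the Cantor set. If all $C_m$ are open, then $\chi_{\mathcal C}$ is of class 1, because prescribing finitely many digits defines the intersection of an open set and a closed set.

We show by induction that $\chi_{\mathcal C}$ is a composition of $k$ such maps whenever all $C_m$ are $\Sigma^0_k$. Write $C_m=\bigcup_l(Q\setminus B_{m,l})$ with $B_{m,l}\in\Sigma^0_{k-1}$, and list the sets $B_{m,l}$ in one sequence $\mathcal B$. For each $m$, the Cantor points with digit $0$ in the place of some $B_{m,l}$ form the trace of an open set $O_m\subset[0,1]$. Then $\chi_{\mathcal C}=\chi_{(O_m)}\circ\chi_{\mathcal B}$, which completes the induction. Now take $C_m=C$ for all $m$. □

## 2. Upper bounds

We begin with the bounds that follow directly from the definitions.

THEOREM 2.1. *The following hold for every problem* (VP).

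1. *$PrEff(\mathrm{VP})$ is $F_\sigma$, $sol(\mathrm{VVI})_1$ is $G_\delta$, and $sol(\mathrm{VVI})_3$ is $F_{\sigma\delta}$.*
2. *$sol(\mathrm{VVI})_2$ is analytic.*
3. *If $x\in sol(\mathrm{VVI})_2$, $x'\in D$ and $f(x')=f(x)$, then $x'\in sol(\mathrm{VVI})_2$.*
4. *If $p\le2$, then $sol(\mathrm{VVI})_2$ is $F_\sigma$.*

*Proof.* (1), (2). The points that minimize $\sum_i\lambda_if_i$ on $D$ for some $\lambda\in[1/k,k]^p$ form a closed set. So $PrEff(\mathrm{VP})$ is $F_\sigma$.

The triples $(x,\xi,x')$ with $x,x'\in D$, $\xi\in\partial f(x)$ and $\xi(x'-x)\in-\mathbb R^p_+\setminus\{0\}$ form a $\sigma$-compact set. Projecting it shows that $sol(\mathrm{VVI})_1$ is $G_\delta$. It also shows that the pairs $(x,\xi)$ with $\xi$ a certificate at $x$ form a $G_\delta$ set, which gives (2).

By Lemma 1.1 and compactness, $x\in D$ fails to solve $(\mathrm{VVI})_3$ if and only if there is $k$ such that for every $m$ some $x'\in D$ satisfies

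$$|x'|\le k,\qquad\max_if_i'(x;x'-x)<1/m,\qquad\sum_if_i'(x;x'-x)<-1/k .$$

For fixed $k,m,x'$ this is an open condition on $x$, since directional derivatives are upper semicontinuous [14, Corollary 24.5.1]. Hence $sol(\mathrm{VVI})_3$ is $F_{\sigma\delta}$.

(3) Let $\xi$ be a certificate at $x$. Then $\xi(x'-x)\le f(x')-f(x)=0$, so $\xi(x'-x)=0$. It follows that $\xi\in\partial f(x')$ and that $\xi$ is a certificate at $x'$.

(4) By Lemma 1.1, an efficient point that is not properly efficient minimizes one of the objectives. The efficient minimizers of $f_i$, if there are any, form one fibre of $f|_D$. By (1.1) and (3), $sol(\mathrm{VVI})_2$ is therefore the union of $PrEff(\mathrm{VP})$ and at most two closed sets. □

For three objectives we eliminate the existential quantifier by a finite iteration, modelled on the facial reduction of Borwein and Wolkowicz [15].

THEOREM 2.2. *Let $p\le3$. Then $sol(\mathrm{VVI})_2$ is $\Sigma^0_{6n+4}$. Moreover, there is a Borel map $x\mapsto\xi(x)\in\partial f(x)$ on $D$ such that $\xi(x)$ is a certificate at every $x\in sol(\mathrm{VVI})_2$.*

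*Proof.* By adding zero objectives we may assume that $p=3$.

*Step 1: reduction to convex problems.* For $L\in\mathcal L$ and an integer $N\ge1$, put

$$\varphi_j(\eta,v)=\sum_iL_{ji}\langle\eta_i,v\rangle,\qquad W_0(x)=\{(s_i\xi_i)_{i=1}^3:\ \xi\in\partial f(x),\ s\in[1/N,N]^3\}.$$

The multifunction $W_0$ is locally bounded and has a closed graph. Its values are compact convex subsets of $\mathbb R^{3n}$. Call $\eta$ *admissible* at $x$ if

$$\big(\varphi_1(\eta,x'-x),\ \varphi_2(\eta,x'-x),\ \varphi_3(\eta,x'-x)\big)\succeq0\qquad\text{for all }x'\in D .$$

Apply Lemma 1.4 to the cone generated by $\xi(D-x)$. It shows that $\xi\in\partial f(x)$ is a certificate if and only if $(s_i\xi_i)_i$ is admissible for some $L$ and some positive $s$. Thus $sol(\mathrm{VVI})_2$ is the countable union of the sets

$$S_{L,N}=\{x\in D: W_0(x)\text{ contains a point admissible at }x\}.$$

*Step 2: a finite test.* Fix $L$ and $N$. For a compact set $W\subset\mathbb R^{3n}$, define

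$$
\begin{aligned}
Z_j(x,W)&=\{x'\in D:\ \varphi_i(\eta,x'-x)=0\text{ for all }\eta\in W\text{ and }i<j\},\\
\Phi(x,W)&=\{\eta\in W:\ \varphi_j(\eta,x'-x)\ge0\text{ for }j=1,2,3\text{ and all }x'\in Z_j(x,W)\}.
\end{aligned}
$$

Put $W_{r+1}(x)=\Phi(x,W_r(x))$. These compact convex sets decrease, and no admissible point is ever removed. Hence $W_{3n+1}(x)\ne\emptyset$ for $x\in S_{L,N}$.

Conversely, suppose that $W=W_{3n+1}(x)$ is nonempty. Counting dimensions gives $r\le3n$ such that $W_r(x)$ and $W_{r+1}(x)$ have the same affine hull. The sets $Z_j$ depend only on this hull, so the sequence is constant from $W_{r+1}(x)$ on. Thus $\Phi(x,W)=W$.

Let $\eta\in\operatorname{ri}W$ and $x'\in D$. If all three functions $\varphi_j(\cdot,x'-x)$ vanish on $W$, they vanish at $\eta$. Otherwise let $j$ be the first index for which the function does not vanish on $W$. Then $x'\in Z_j(x,W)$, so this linear function is nonnegative on $W$, and therefore positive at $\eta$. Hence every point of $\operatorname{ri}W$ is admissible, and

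$$S_{L,N}=\{x\in D: W_{3n+1}(x)\ne\emptyset\}.\tag{2.1}$$

*Step 3: the rank.* By Lemma 1.3, $x\mapsto(x,W_0(x))$ is of class 1. Put $Z_{j,m}(x,W)=Z_j(x,W)\cap\{|x'|\le m\}$. One round of the iteration factors as

$$(x,W)\ \longmapsto\ \big(x,W,(Z_{j,m})_{j,m}\big)\ \longmapsto\ \big(x,\{\eta\in W:\varphi_j(\eta,x'-x)\ge0\ \text{ for all } j,m\text{ and }x'\in Z_{j,m}\}\big),$$

where the second map is defined for arbitrary compact sets $Z_{j,m}$. The multifunctions occurring here are locally bounded. They have closed graphs, because every point of a Hausdorff limit is a limit of points of the approximating sets. So both maps are of class 1.

Consequently $W_{3n+1}$ is of class $1+2(3n+1)=6n+3$. By (2.1), each $S_{L,N}$ is $\Sigma^0_{6n+4}$, and so is their union.

*Step 4: the selection.* Enumerate the pairs $(L,N)$. For $x\in sol(\mathrm{VVI})_2$, take the first pair with $x\in S_{L,N}$ and put

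$$\eta(x)=\sum_{m\ge1}2^{-m}d_m(W_{3n+1}(x)),$$

with $d_m$ from Lemma 1.2(4). This point lies in no proper exposed face of $W_{3n+1}(x)$, so it is admissible. Let $s_i(x)$ be the least $s\in[1/N,N]$ with $\eta_i(x)/s\in\partial f_i(x)$. This least value is lower semicontinuous in $(x,\eta_i)$. Hence $\xi_i(x)=\eta_i(x)/s_i(x)$ defines a Borel certificate. At the other points of $D$, take $\xi(x)=d_1(\partial f(x))$. □

REMARK 2.1. The proof applies unchanged when the $\partial f_i$ are replaced by upper semicontinuous multifunctions with nonempty compact convex values. Monotonicity is not used.

## 3. Realizations

We now prescribe the gap, treating two, three, and then four or more objectives.

THEOREM 3.1. *Let $T\subset\mathbb R^m$ be $F_{\sigma\delta}$. There is a problem* (VP) *with $p=2$ and compact $D\subset\mathbb R^{m+3}$ whose gap is homeomorphic to $T$ and is open and closed in $sol(\mathrm{VVI})_3$.*

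*Proof.* Linear objectives give an empty gap, so let $T\ne\emptyset$. Let $B$ be the closed unit ball of $\mathbb R^{m+1}$, and identify $T$ with a subset of the cap $S=\{u:|u|=1,\ u_{m+1}\ge1/2\}$. Write $T=\bigcap_jT_j$ with decreasing $\sigma$-compact sets $T_j\subset S$. Apply Lemma 1.5 to

$$R=\bigcup_jT_j\times\{(1,-1/j)\}\subset S\times\mathbb R^2$$

to obtain $R'$. Put $Y=\{y=(\alpha,\beta):\beta^2\le\alpha\le\beta\}$, $D=B\times Y$, and

$$f_1(z,y)=\max\{s\langle\theta,y\rangle-s^2(1-\langle u,z\rangle):\ (u,\theta)\in R',\ 0\le s\le1\},\qquad f_2(z,y)=-\beta .$$

On $Y\setminus\{0\}$ we have $\beta>0$, and $\alpha/\beta$ ranges over $(0,1]$. The function $f_1$ vanishes on $F=B\times\{0\}$. Taking $u\in T$, $j>\beta/\alpha$ and $s$ small shows that $f_1>0$ on $D\setminus F$.

Let $x=(z_0,0)\in F$ and $x'=(z,y)\in D$. The affine functions in the maximum that are active at $x$ are those with $s=0$ or $u=z_0$. By the formula for the directional derivative of a maximum over a compact set, $f_1'(x;x'-x)$ is the largest of their values at $x'$. It is nonnegative, and it is positive exactly when $z_0\in T_j$ and $\alpha>\beta/j$ for some $j$.

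By Lemma 1.1, $x$ solves $(\mathrm{VVI})_3$ if and only if this happens for every $y\in Y\setminus\{0\}$. That means $z_0\in T_j$ for infinitely many $j$. Therefore

$$F\cap sol(\mathrm{VVI})_3=T\times\{0\}.$$

Since $f$ is constant on $F$ and $T\ne B$, Theorem 2.1(3) gives $F\cap sol(\mathrm{VVI})_2=\emptyset$.

An efficient minimizer of $f_2$ minimizes $f_1$ on $B\times\{(1,1)\}$. We have $|y-(1,1)|\le3(1-\beta)$ on $Y$, and $f_1$ is Lipschitz on $D$. So such a point minimizes $f_1+Nf_2$ on $D$ for large $N$. By Lemma 1.1, all efficient points outside $F$ are thus properly efficient, and the gap is $T\times\{0\}$.

Finally, if $y\ne0$ and $z_{m+1}>0$, a small decrease of $z_{m+1}$ is feasible and strictly decreases $f_1$. Hence $z_{m+1}\le0$ on $sol(\mathrm{VVI})_3\setminus F$, whereas $z_{m+1}\ge1/2$ on the gap. □

For $p\ge3$ we use one construction. Put

$$\Lambda=\{\lambda\in\mathbb R^p_+:|\lambda|=1\},\qquad Q=\{\lambda\in\Lambda:\ \lambda_p=0,\ \lambda_i\ge1/p\text{ for }i<p\}.$$

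Then $\Lambda$ is a spherical simplex. The compact set $Q$ lies in one of its facets and contains a relatively open copy of $\mathbb R^{p-2}$. The data of the construction are:

- a Euclidean space $E$ and a closed convex cone $P\subset E$, with dual cone $P^*=\{a:\langle a,y\rangle\ge0\text{ for all }y\in P\}$;
- polytopes $A_1,\dots,A_{p-1}\subset E$ containing $0$, whose support functions satisfy $\sum_i\sigma_i(y)>0$ for $y\ne0$;
- a linear function $\ell\le\sum_i\sigma_i$ on $E$;
- a $\sigma$-compact set $R\subset Q\times P$.

Let $K_\lambda$ be the set of finite nonnegative combinations of elements of $R_\lambda$. It need not be closed. On $\mathbb R^p\times E$, define

$$f_i(z,y)=z_i+\sigma_i(y)\quad(i<p),\qquad f_p(z,y)=z_p-\ell(y),\tag{3.1}$$

and put $x(\lambda)=(-\lambda,0)$. The elements of $\partial f(x(\lambda))$ are given by $\xi_i=(e_i,a_i)$ with $a_i\in A_i$ for $i<p$, and $\xi_p=(e_p,-\ell)$.

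LEMMA 3.1. *There is a compact convex set $D\subset\mathbb R^p\times E$ for which the objectives* (3.1) *have the following properties.*

1. *$WEff(\mathrm{VP})=Eff(\mathrm{VP})=sol(\mathrm{VVI})_3=x(\Lambda)$ and $PrEff(\mathrm{VP})=x(\Lambda\cap\operatorname{int}\mathbb R^p_+)$.*
2. *$x(\Lambda\setminus Q)\subset sol(\mathrm{VVI})_2$.*
3. *For $\lambda\in Q$, the tuple $(a_i)\in\prod_iA_i$ gives a certificate at $x(\lambda)$ if and only if $\sum_{i<p}\lambda_ia_i\in P^*$ and no $y\in K_\lambda$ satisfies*
$$\langle a_1,y\rangle=\dots=\langle a_{p-1},y\rangle=0,\qquad\ell(y)>0.\tag{3.2}$$

*Proof.* The set $U=\{\mu\in\Lambda:\mu_p<\mu_i\text{ for all }i<p\}$ is a relatively open neighbourhood of $Q$. By compactness, choose $\delta\in(0,1)$ such that

$$\delta|\ell|<1-\langle\mu,\lambda\rangle\qquad\text{for all }\mu\in\Lambda\setminus U,\ \lambda\in Q.\tag{3.3}$$

Take $R'$ from Lemma 1.5, and let $B$ be the closed unit ball of $\mathbb R^p$. Let $D$ be the convex hull of the compact sets

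$$
\begin{aligned}
Y_0&=B\times\{0\},\\
Y_1&=\{(-(1-|y|^2)\lambda,\ y):\ \lambda\in Q,\ y\in P,\ |y|\le\delta\},\\
Y_2&=\{(-\lambda,y):\ (\lambda,y)\in R'\}.
\end{aligned}
$$

Then $D$ is compact and $D\subset B\times P$. For $\mu\in\Lambda$ the point $-\mu$ is extreme in $B$, so

$$\{y:(-\mu,y)\in D\}=\begin{cases}\operatorname{conv}R'_\mu,&\mu\in Q,\\ \{0\},&\mu\notin Q.\end{cases}\tag{3.4}$$

(1) We show that $x(\mu)$ is the only minimizer of $\sum_i\mu_if_i$ on $D$, for every $\mu\in\Lambda$. If $\mu\in U$, then on $D$

$$\sum_i\mu_if_i(z,y)\ge\langle\mu,z\rangle+\sum_{i<p}(\mu_i-\mu_p)\sigma_i(y)\ge-1,$$

and the value $-1$ is attained only at $x(\mu)$. If $\mu\notin U$, use the linear minorant

$$h_\mu(z,y)=\langle\mu,z\rangle-\mu_p\ell(y).$$

By (3.3), $h_\mu>-1$ on $Y_1\cup Y_2$. On $Y_0$ we have $h_\mu\ge-1$, with equality only at $x(\mu)$. So $x(\mu)$ is the only minimizer on $D$ of $h_\mu$, and of $\sum_i\mu_if_i$.

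Lemma 1.1 now identifies the weakly and properly efficient sets, and uniqueness makes every $x(\mu)$ efficient. Since $f'(x(\mu);x-x(\mu))=f(x)-f(x(\mu))$ for all $x$, these points also solve $(\mathrm{VVI})_3$.

(2) Let $\mu\notin Q$. If all $\mu_i$ are positive, apply (1.1). Otherwise $\mu\notin U$ or $\mu_p=0$. In both cases $x(\mu)$ is the only minimizer of $h_\mu$ on $D$, by the preceding argument or by (3.4). Hence $a_1=\dots=a_{p-1}=0$ gives a certificate.

(3) Put $\nu=\sum_{i<p}\lambda_ia_i$, and suppose first that $\xi$ is a certificate. By Lemma 1.1 for the linear objectives $\langle\xi_i,\cdot\rangle$, there is $\mu\in\Lambda$ such that $x(\lambda)$ minimizes $\sum_i\mu_i\langle\xi_i,\cdot\rangle$ on $D$. Testing on $Y_0$ gives $\mu=\lambda$. Testing on $Y_1$ gives $t^2|y|^2+t\langle\nu,y\rangle\ge0$ for $y\in P$ and small $t>0$. Thus $\nu\in P^*$.

Now assume only that $\nu\in P^*$. If $x=(z,y)\in D$ and $\xi(x-x(\lambda))\le0$, then

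$$0\ge\sum_{i<p}\lambda_i\langle\xi_i,x-x(\lambda)\rangle=(\langle\lambda,z\rangle+1)+\langle\nu,y\rangle .$$

Both terms on the right are nonnegative. So $z=-\lambda$, $y\in\operatorname{conv}R'_\lambda$, and $\langle a_i,y\rangle=0$ for all $i<p$. At every point with these three properties, $\xi(x-x(\lambda))=(0,\dots,0,-\ell(y))$. Since $\operatorname{conv}R'_\lambda$ generates the cone $K_\lambda$, assertion (3) follows. □

With three objectives, condition (3.2) can force a certificate to evaluate a composition of functions of class 1.

THEOREM 3.2. *Let $p=3$ and $k\ge1$. There are three polyhedral convex functions on $\mathbb R^{4k+5}$ with the following property. For every $\Sigma^0_k$ set $C\subset Q$ there is a compact convex set $D$ such that*

$$Eff(\mathrm{VP})=sol(\mathrm{VVI})_3=x(\Lambda),\qquad sol(\mathrm{VVI})_2=x(\Lambda\setminus C).$$

*In particular, $sol(\mathrm{VVI})_2$ need not be $\Sigma^0_k$ when $n=4k+5$.*

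*Proof.* Let $V$ be the space of polynomials spanned by $1,t_1,t_1^2,\dots,t_k,t_k^2$, identified with $\mathbb R^{2k+1}$ through the coefficients. Let $V_+$ be the cone of its elements that are nonnegative on $[0,1]^k$. The elements of $V_+^*$ are the integrals against finite positive measures on $[0,1]^k$. Take

$$E=V\times V,\qquad P=V_+\times V,\qquad\sigma_1(v,w)=\|v+w\|_1,\qquad\sigma_2(v,w)=\|w\|_1 .$$

Let $-\ell(v,w)$ be the sum of the coefficients of $t_1^2,\dots,t_k^2$ in $w$. Then $\ell\le\sigma_2$.

Choose $g_1,\dots,g_k$ for $C$ by Lemma 1.6. Let $R_\lambda$ consist of the following pairs $(v,w)$, where $r$ and $\varepsilon>0$ are rational:

$$
\begin{aligned}
&\text{(a)}\quad(0,\ 2-t_1^2);\\
&\text{(b)}\quad(0,\ \varepsilon^2-(t_1-r)^2)&&\text{if }|g_1(\lambda)-r|<\varepsilon;\\
&\text{(c)}\quad((t_{j-1}-s)^2,\ \varepsilon^2-(t_j-r)^2)&&\text{if }2\le j\le k,\ s\in[0,1],\ |g_j(s)-r|<\varepsilon;\\
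&\text{(d)}\quad(0,\ \tfrac12-t_k^2).
\end{aligned}
$$

The set $R\subset Q\times P$ is $\sigma$-compact, because the $g_j$ are of class 1 on compact spaces. Every listed pair has $\ell=1$. Take $D$ from Lemma 3.1 and fix $\lambda\in Q$.

The elements of $A_1$ and $A_2$ are $(a,a)$ and $(0,b)$ with $\|a\|_\infty,\|b\|_\infty\le1$. The condition $\lambda_1(a,a)+\lambda_2(0,b)\in P^*$ says that $a\in V_+^*$ and $b=-\lambda_1a/\lambda_2$. The equations in (3.2) then read $\langle a,v\rangle=\langle a,w\rangle=0$. They are unchanged by positive scaling of $a$, so the norm bounds play no role. The choice $a=0$ is excluded by the pair (a).

Thus $x(\lambda)$ solves $(\mathrm{VVI})_2$ if and only if there is a probability measure $\pi$ on $[0,1]^k$ such that no nonzero $(v,w)\in K_\lambda$ has $\int v\,d\pi=\int w\,d\pi=0$. This property of $\pi$ is equivalent to

$$\int v\,d\pi=0\ \Longrightarrow\ \int w\,d\pi>0\qquad\text{for all }(v,w)\in R_\lambda.\tag{3.5}$$

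Indeed, if a pair violates (3.5), adding a suitable nonnegative multiple of (a) makes both integrals zero and keeps $\ell>0$. Conversely, a positive combination with $\int v\,d\pi=0$ involves only pairs with $\int v\,d\pi=0$. Under (3.5) it therefore has $\int w\,d\pi>0$.

Put $s_1=g_1(\lambda)$ and $s_j=g_j(s_{j-1})$, so that $s_k=1_C(\lambda)$. Suppose that $\pi$ satisfies (3.5). The pairs (b) give $\int(t_1-r)^2d\pi<\varepsilon^2$ whenever $|s_1-r|<\varepsilon$. Letting $\varepsilon\to0$, we obtain $t_1=s_1$ almost surely. If $t_{j-1}=s_{j-1}$ almost surely, the pairs (c) with $s=s_{j-1}$ give $t_j=s_j$ almost surely in the same way. Hence $\pi$ is the Dirac measure at $(s_1,\dots,s_k)$.

This Dirac measure satisfies (3.5) for all pairs (a), (b) and (c). It satisfies (3.5) for (d) exactly when $s_k=0$, that is, when $\lambda\notin C$. This proves the formula for $sol(\mathrm{VVI})_2$. For the last assertion, take $C\in\Sigma^0_k\setminus\Pi^0_k$. □

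With a fourth objective, (3.2) can express an existential quantifier over an arbitrary $G_\delta$ subset of a circle.

THEOREM 3.3. *Let $p\ge4$. There are $p$ polyhedral convex functions on $\mathbb R^{p+4}$ with the following properties.*

1. *For every coanalytic set $C\subset Q$ there is a compact convex set $D$ such that*
$$Eff(\mathrm{VP})=sol(\mathrm{VVI})_3=x(\Lambda),\qquad sol(\mathrm{VVI})_2=x(\Lambda\setminus C).$$
2. *There is a compact convex set $D$ such that $sol(\mathrm{VVI})_2=Eff(\mathrm{VP})=x(\Lambda)$, but no Borel map assigns a certificate to every solution.*

*Proof.* Let $E=P$ be the space of real $2\times2$ matrices $M$, so that $P^*=\{0\}$. Put $q_1=(1,0)^T$, $q_2=(0,1)^T$ and $q_3=-q_1-q_2$. Take

$$\sigma_i(M)=\|Mq_i\|_1\quad(i\le3),\qquad\sigma_i=0\quad(3<i<p),\qquad\ell(M)=\operatorname{tr}M .$$

Then $\sigma_1+\sigma_2$ is a norm and $\ell\le\sigma_1+\sigma_2$.

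Let $\Omega$ be the circle of orthogonal projections of rank one in $\mathbb R^2$. For $w\ne0$, let $\omega(w)\in\Omega$ be the projection onto $w^\perp$. Given a $G_\delta$ set $H\subset Q\times\Omega$, apply Lemma 3.1 to the $\sigma$-compact set

$$R=\big((Q\times\Omega)\setminus H\big)\cup(Q\times\{I\}),$$

where $I$ is the identity matrix.

Fix $\lambda\in Q$. For $i\le3$, the elements of $A_i$ are $a_i=w_iq_i^T$ with $\|w_i\|_\infty\le1$. The equation $\sum_i\lambda_ia_i=0$ says that

$$\lambda_1w_1=\lambda_2w_2=\lambda_3w_3=:w.\tag{3.6}$$

Every nonzero element of $K_\lambda$ has positive trace. So (3.2) becomes $w^TM=0$, $M\ne0$.

If $w=0$, then $M=I$ satisfies (3.2). Let $w\ne0$, and let $M=\sum_jc_jM_j$ with $c_j>0$ and $M_j\in R_\lambda$. The $M_j$ are positive semidefinite, so $w^TM=0$ holds if and only if $M_jw=0$ for all $j$. This means that every $M_j$ equals $\omega(w)$. Hence (3.2) is solvable in $K_\lambda$ exactly when $\omega(w)\in R_\lambda$. We conclude that

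$$(a_i)\text{ gives a certificate at }x(\lambda)\iff(3.6)\text{ holds},\ \ w\ne0,\ \ (\lambda,\omega(w))\in H.\tag{3.7}$$

Every element of $\Omega$ is $\omega(w)$ for arbitrarily short vectors $w$. Therefore $x(\lambda)\in sol(\mathrm{VVI})_2$ if and only if $H_\lambda\ne\emptyset$.

(1) By Lemma 1.2(1), we can choose $H$ with projection $Q\setminus C$.

(2) Let $C_0,C_1\subset Q$ be disjoint coanalytic sets that no Borel set separates, and let $\Omega_0,\Omega_1$ be disjoint closed arcs of $\Omega$. Choose $G_\delta$ sets $H^i\subset Q\times\Omega_i$ with projections $Q\setminus C_i$, and put $H=H^0\cup H^1$. The projection of $H$ is $Q$, so $sol(\mathrm{VVI})_2=x(\Lambda)$.

By (3.7), a Borel choice of certificates would give a Borel map $\psi:Q\to\Omega$ with graph in $H$. The Borel set $\psi^{-1}(\Omega_0)$ would then contain $C_1$ and miss $C_0$, a contradiction. □

EXAMPLE 3.1. For $p=4$, the functions of Theorem 3.3 are

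$$
\begin{aligned}
f_1&=z_1+|a|+|c|,&\qquad f_2&=z_2+|b|+|d|,\\
f_3&=z_3+|a+b|+|c+d|,&\qquad f_4&=z_4-a-d
\end{aligned}
$$

on $\mathbb R^8$. Take $C$ coanalytic and not Borel. Then $Eff(\mathrm{VP})=sol(\mathrm{VVI})_3$ is a spherical tetrahedron and $PrEff(\mathrm{VP})$ is its relative interior. Every nonzero nonnegative weighted sum has a unique minimizer. Nevertheless, the remaining set in (1.1) is not Borel.

COROLLARY 3.1. *For convex problems* (VP) *in finitely many variables, the following hold.*

1. *A subset of a Euclidean space is homeomorphic to a gap with two objectives if and only if it is $F_{\sigma\delta}$.*
2. *A subset of $\mathbb R$ is homeomorphic to a gap with three objectives if and only if it is Borel of finite rank.*
3. *For $p\ge4$, a subset of $\mathbb R^{p-2}$ is homeomorphic to a gap with $p$ objectives if and only if it is coanalytic.*

*With $p$ unrestricted, the gaps are, up to homeomorphism, exactly the coanalytic subsets of Euclidean spaces.*

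*Proof.* Necessity follows from Theorems 2.1 and 2.2 and Lemma 1.2(3). Sufficiency follows from Theorems 3.1–3.3. For $p\ge3$, first embed $\mathbb R^{p-2}$ as an open subset of $Q$. □

For a fixed $p\ge3$, we do not classify the gaps that fail to embed in $\mathbb R^{p-2}$.

REMARK 3.1. Consider statements of the form "there is $\tau\in\mathbb R^d$ with $(x,\tau)\in Z$", where $Z$ is $\sigma$-compact and may depend on $f$ and $D$. The parameter $\tau$ may list nearby points, subgradients, normals and multipliers that satisfy an optimality system up to an error $1/m$. Each such statement defines an $F_\sigma$ set. Any criterion built from such statements by negations and countable conjunctions and disjunctions therefore defines a Borel set. By Theorem 3.3, no such criterion characterizes $sol(\mathrm{VVI})_2$ for all problems with $p\ge4$. For $p=3$ one exists by Theorem 2.2, but by Theorem 3.2 its number of alternations must grow linearly with $n$.

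## 4. Special cases

The examples for $p\ge3$ combine nondifferentiable objectives with a feasible set that is not semialgebraic. Neither feature can be dropped.

PROPOSITION 4.1. *Let $p$ be arbitrary. If all $f_i$ are differentiable, then $sol(\mathrm{VVI})_2$ is $G_\delta$. If $D$ is semialgebraic, then $sol(\mathrm{VVI})_2$ is $F_\sigma$ for all convex $f_i$.*

*Proof.* In the first case $sol(\mathrm{VVI})_2=sol(\mathrm{VVI})_1$, and Theorem 2.1 applies. In the second, consider the pairs $(x,\xi)\in D\times\mathbb R^{np}$ for which $\xi(D-x)$ misses $-\mathbb R^p_+\setminus\{0\}$. By the Tarski–Seidenberg theorem they form a semialgebraic set, which is $\sigma$-compact. Intersect it with the closed graph of $\partial f$ and project. □

On compact feasible sets, the classical connectedness argument for efficient sets (see [3]) carries over to $(\mathrm{VVI})_2$.

PROPOSITION 4.2. *If $D$ is compact, then $sol(\mathrm{VVI})_2$ is connected.*

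*Proof.* The set $PrEff(\mathrm{VP})$ is connected, since it is the image of $\operatorname{int}\mathbb R^p_+$ under an upper semicontinuous multifunction with nonempty convex values. By the Arrow–Barankin–Blackwell theorem [16], its image under $f$ is dense in $f(Eff(\mathrm{VP}))$. So $f(sol(\mathrm{VVI})_2)$ is connected by (1.1).

By Theorem 2.1(3), $sol(\mathrm{VVI})_2$ is the full preimage of this connected set under the closed map $f|_D$. The fibre through an efficient point $x$ is the convex set $\{x'\in D:f(x')\le f(x)\}$. Hence the preimage is connected. □

REMARK 4.1. On compact feasible sets, each order of the quantifiers thus keeps one property of the scalar problem and can lose another. The set $sol(\mathrm{VVI})_2$ is always connected, but need not be Borel. The set $sol(\mathrm{VVI})_3$ is always Borel, but by Theorem 3.1 it can have a Cantor set as an open and closed part, even with two objectives.
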